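\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\walk}{\mathcal{A}_{\textit{rnd-wlk}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{Hiding Before Mixing, Hiding in Plain Sight:\\
The Round Complexity of Network Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
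In \emph{network shuffling}, $n$ clients perturb their data with an $\eps_0$-local randomizer and send the reports on random walks through a graph with spectral gap $\alpha$. Wu, Ohrimenko and Wirth (2022) showed that $\alpha^{-1}\ln(n^{4.5}/\eps_0)$ rounds give the privacy amplification of a trusted shuffler, provided that the adversary sees no traffic and colludes with no client. We strengthen this theorem in two ways.

First, amplification does not require the walks to mix. If the degrees differ by a factor of at most $\Delta$, then after $T$ rounds the output is $(\eps,\delta)$-differentially private with
\[
\eps=O\Big((1-e^{-\eps_0})\Big(\sqrt{e^{\eps_0}\ln(1/\delta)/n}+e^{\eps_0}\Delta(1-\alpha)^T\ln(1/\delta)\Big)\Big),
\]
once $e^{\eps_0}(1/n+\Delta(1-\alpha)^T)$ is below an inverse polylogarithm. For fixed $\eps_0$ and inverse polynomial $\delta$, this lowers the exponent $4.5$ to $1/2$ on regular graphs and to $3/2$ on all simple graphs. On regular graphs, any fixed $\eps$ takes only $O(\alpha^{-1}\ln\ln n)$ rounds.

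Second, both restrictions on the adversary can be removed. Suppose that it sees all encrypted traffic and colludes with all clients outside a set of stationary measure $h$. On a simple graph, after $O(\alpha^{-1}h^{-2}\ln(n/\delta))$ rounds, the walks inherit every privacy guarantee of a trusted shuffler on the honest reports, with no loss in $\eps$. Lower bounds on weighted graphs match both round counts.
\end{abstract}

\section{Introduction}

Local differential privacy lets clients contribute data without trusting the curator, at a large cost in accuracy. Much of that accuracy can be recovered if the curator cannot tell who sent which report.

\paragraph{Shuffle models.}
In the shuffle model \cite{CSUZZ,EFMRTT,BBGN}, a trusted party permutes the reports. Feldman, McMillan and Talwar \cite{FMT} proved that $n$ shuffled outputs of an $\eps_0$-local randomizer are $(\eps,\delta)$-differentially private with
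\begin{equation}\label{eq:shuffle}
\eps=O\Big((1-e^{-\eps_0})\sqrt{e^{\eps_0}\ln(1/\delta)/n}\Big).
\end{equation}
Liew et al.\ \cite{Liew} replaced the trusted party by random walks on the clients' communication graph. Wu, Ohrimenko and Wirth \cite{WOW} showed that this protocol attains \eqref{eq:shuffle} on every connected non-bipartite graph after $\alpha^{-1}\ln(n^{4.5}/\eps_0)$ rounds.

Their proof waits until the joint law of all $n$ endpoints is pointwise close to stationary. It therefore gives nothing for shorter walks. It also gives nothing against an eavesdropper who counts the packets on each link, because the endpoints are no longer independent given those counts.

\begin{quote}
\textbf{Research Question:} \emph{How many rounds does network shuffling need, and does its guarantee survive traffic analysis and collusion?}
\end{quote}

\noindent\textbf{Our Contributions.}
Theorem~\ref{thm:main} bounds the privacy loss of short walks in the model of \cite{WOW}. Theorem~\ref{thm:traffic} shows that logarithmically long walks implement a trusted shuffler against an adversary who sees every link and the internal state of many clients. The table gives the resulting numbers of rounds for simple graphs, fixed $\eps_0$ and $\delta=n^{-\Theta(1)}$.

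\begin{center}
\begin{tabular}{lllll}
\hline
 & Adversary sees & Graphs & Guarantee & Rounds\\
\hline
\cite{WOW} & output & all & \eqref{eq:shuffle} & $(4.5+o(1))\,\alpha^{-1}\ln n$\\
Thm.~\ref{thm:main} & output & all & \eqref{eq:shuffle} & $(1.5+o(1))\,\alpha^{-1}\ln n$\\
Thm.~\ref{thm:main} & output & regular & \eqref{eq:shuffle} & $(0.5+o(1))\,\alpha^{-1}\ln n$\\
Thm.~\ref{thm:main} & output & regular & any fixed $\eps$ & $O(\alpha^{-1}\ln\ln n)$\\
Thm.~\ref{thm:traffic} & also traffic, colluders & all & as the shuffler & $O(\alpha^{-1}h^{-2}\ln n)$\\
\hline
\end{tabular}
\end{center}

Propositions~\ref{prop:lower} and~\ref{prop:lowertraffic} give matching lower bounds. They concern the worst case over weighted graphs, for which both theorems also hold.

Each theorem has a cost relative to \cite{WOW}. The first loses an absolute constant in $\eps$ and a polylogarithmic factor in the admissible range of $e^{\eps_0}$. The second loses neither, but has a large constant in the number of rounds, which we have not optimized.

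\medskip\noindent\textbf{Organization.}
Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and the facts we use. Section~\ref{sec:main} treats short walks, and Section~\ref{sec:traffic} treats traffic analysis and collusion. Section~\ref{sec:related} discusses earlier work. Supporting estimates and the lower bounds are proved in the appendices.

\section{Model Description}\label{sec:model}

Each client $u\in V=[n]$, where $n\ge2$, holds a datum $x_u$. Two datasets are \emph{neighboring} if they differ in the datum of one client.

\medskip\noindent\textbf{Differential Privacy.}
\begin{definition}[\cite{DR}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\mathcal A(x)\in F]\le e^\eps\Pr[\mathcal A(x')\in F]+\delta$ for all neighboring $x,x'$ and all measurable $F$. An $(\eps_0,\delta_0)$-local randomizer is an $(\eps_0,\delta_0)$-DP algorithm $\cR$ whose input is a single datum.
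\end{definition}
Throughout, $\theta=(e^{\eps_0}-1)/(e^{\eps_0}+1)$. \emph{Binary randomized response} flips a bit with probability $1/(e^{\eps_0}+1)$.

\medskip\noindent\textbf{Network Shuffling Model.}
The clients are the vertices of a public, connected, non-bipartite graph. We allow edge weights and loops, and call the graph \emph{simple} if it has neither. A step of the walk picks an incident edge with probability proportional to its weight. The protocol $\walk$ of \cite{Liew,WOW} is as follows.
\begin{enumerate}
\item Client $u$ computes the report $y_u=\cR(x_u)$.
\item The reports take independent $T$-step random walks, with $y_u$ starting at $u$.
\item Client $v$ gives the curator the multiset $S_v$ of reports that ended at $v$.
\end{enumerate}
The \emph{output} is $(S_v)_{v\in V}$. It is all that the adversary sees in \cite{WOW} and in Section~\ref{sec:main}.

\medskip\noindent\textbf{Traffic Analysis and Collusion.}
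In Section~\ref{sec:traffic}, a set $H\subseteq V$ of honest clients is fixed before the execution. The other clients follow the protocol but share what they see with the adversary. Their own reports and routes are known to the adversary and independent of the honest ones, so we omit them.

\begin{definition}[Traffic View]\label{def:view}
Cut the trajectory $(v_0,\dots,v_T)$ of each honest report at every time $0<t<T$ with $v_t\in H$. The \emph{traffic view} is the multiset of all the resulting time-stamped paths, where each path that ends at time $T$ is marked with the content of its report.
\end{definition}

This view determines the output, the number of packets on each link in each round, and the matching of incoming to outgoing packets at each colluding client. For $H=V$, it models the secure channels already assumed in \cite{Liew,WOW}, with packets of equal length sent in random order. For $H\ne V$, it is the usual idealization of onion encryption against a passive adversary \cite{ALU}, in which the sender samples the walk in advance. Some such encryption is necessary, since otherwise a colluding neighbor reads $y_u$ in the first round.

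\section{Preliminaries}\label{sec:prelim}

\subsection{Post-Processing and Shuffling}

A randomized map that does not depend on the data preserves $(\eps,\delta)$-DP \cite{DR}. We also use the following two facts.

\begin{fact}[\cite{KOV}]\label{fact:kov}
Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer. For any $x,x'$ there are distributions $\nu_+,\nu_-$, within total variation distance $\delta_0$ of $\cR(x),\cR(x')$ respectively, such that $e^{-\eps_0}\nu_-\le\nu_+\le e^{\eps_0}\nu_-$.
\end{fact}

\begin{fact}[\cite{FMT}]\label{fact:fmt}
If $\eps_0\le\ln\frac{N}{16\ln(2/\delta)}$, then the uniformly shuffled outputs of an $(\eps_0,\delta_0)$-local randomizer on $N$ data are $(\eps,\ \delta+(e^\eps+1)(1+e^{-\eps_0}/2)N\delta_0)$-DP, where
$\eps=\ln\big(1+\theta\big(8\sqrt{e^{\eps_0}\ln(4/\delta)/N}+8e^{\eps_0}/N\big)\big)$.
\end{fact}

\subsection{Random Walk}

Let $P$ be the row-stochastic transition matrix. It is reversible with respect to the stationary distribution $\pi$, which is proportional to the degrees. Its eigenvalues are $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_n>-1$, and its \emph{spectral gap} is $\alpha=1-\max_{i\ge2}|\alpha_i|$. The \emph{degree ratio} is $\Delta=\pmax/\pmin$. A simple graph has $\Delta\le n$ and $\pmin\ge n^{-2}$. We write $\pi(f)=\sum_v\pi(v)f(v)$ and $\|f\|_\pi^2=\pi(f^2)$.

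\begin{fact}[{\cite[Chapter 12]{LP}}]\label{fact:walk}
If $\pi(f)=0$, then $\|P^tf\|_\pi\le(1-\alpha)^t\|f\|_\pi$. Consequently,
\[
|P^t(u,v)-\pi(v)|\le(1-\alpha)^t\sqrt{\frac{\pi(v)}{\pi(u)}}\le(1-\alpha)^t\frac{\pi(v)}{\pmin},
\qquad
\sum_v\frac{(P^t(u,v)-\pi(v))^2}{\pi(v)}\le\frac{(1-\alpha)^{2t}}{\pi(u)}.
\]
\end{fact}

\subsection{Symmetric Group}

The irreducible representations of $\Sym_N$ are indexed by the partitions $\lambda$ of $N$. They can be realized by real orthogonal matrices $U_\lambda(\sigma)$ acting on a space $E_\lambda$ of dimension $d_\lambda$. Call $k(\lambda)=N-\lambda_1$ the \emph{level} of $\lambda$. Only the trivial representation has level $0$.

\begin{fact}[\cite{DS,Sagan}]\label{fact:rep}\leavevmode
\begin{enumerate}
\item[(a)] A random permutation $\sigma$ satisfies $N!\Pr[\sigma=g]=\sum_\lambda d_\lambda\tr\big(U_\lambda(g)^{-1}\,\E U_\lambda(\sigma)\big)$.
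\item[(b)] The restriction of $E_\lambda$ to $\Sym_{N-1}$ is the direct sum of the $E_{\lambda'}$ over all $\lambda'$ obtained by deleting one box of $\lambda$. The dimension $d_\lambda$ is $N!$ divided by the product of the hook lengths.
\item[(c)] A transposition has trace $d_\lambda\binom N2^{-1}\sum_{(i,j)\in\lambda}(j-i)$, where $(i,j)$ is the box in row $i$ and column $j$.
\item[(d)] $\sum_{\lambda:k(\lambda)=k}d_\lambda^2\le\binom Nk^2k!\le N^{2k}/k!$.
\end{enumerate}
\end{fact}

\section{Privacy Amplification of Network Shuffle Before Mixing}\label{sec:main}

\begin{theorem}[Privacy Amplification by Short Walks]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer and let $\delta\in(0,1/2)$. Put $\beta=\Delta(1-\alpha)^T$ and $L=\ln(n\Delta/\delta)$, and suppose that
\begin{equation}\label{eq:hyp}
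e^{\eps_0}(1/n+\beta)L^4\le c.
\end{equation}
Then the output of $\walk$ after $T$ rounds is $(\eps,\ \delta+2(e^\eps+1)n\delta_0)$-DP, where
\begin{equation}\label{eq:main}
\eps\le C\,\frac{e^{\eps_0}-1}{e^{\eps_0}+1}\left(\sqrt{\frac{e^{\eps_0}\ln(1/\delta)}{n}}+e^{\eps_0}\beta\ln(1/\delta)\right).
\end{equation}
In particular, if $e^{\eps_0}L^4/n$ is below a small absolute constant, then \eqref{eq:shuffle} holds as soon as
$T\ge\ln\big(\Delta L^2\sqrt{ne^{\eps_0}}\big)\big/\ln\frac1{1-\alpha}$.
\end{theorem}

Since $\ln\frac1{1-\alpha}\ge\alpha$, this gives the three middle rows of the table. The second term of \eqref{eq:main} is necessary up to the factor $\ln(1/\delta)$.

\begin{proposition}\label{prop:lower}
For all $n\ge2$, $\alpha\in(0,1)$ and $\Delta\ge1$ there is a weighted graph with these parameters that has the following property. If $\beta\le1$, $\delta\le\theta(1-\alpha)^T/6$, and $\walk$ with binary randomized response is $(\eps,\delta)$-DP, then $e^\eps-1\ge(e^{\eps_0}-1)\beta/15$.

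Hence, for fixed $\alpha$ and $\eps_0$, $\delta=n^{-2}$ and $\Delta\le n$, the worst-case number of rounds needed for \eqref{eq:shuffle} is
$\big(\ln(\Delta\sqrt n)\pm O(\ln\ln n)\big)\big/\ln\frac1{1-\alpha}$.
\end{proposition}

Before mixing, the endpoints of different reports may have nearly disjoint supports, so we cannot simply exchange two reports. In Section~\ref{sec:relabel} we instead pass ownership along a random chain of clients, which expresses the likelihood as a product of random matrices. In Section~\ref{sec:forget} we show that this product has nearly rank one. The end of the chain then says almost nothing about its beginning.

\subsection{Relabeling Along a Chain}\label{sec:relabel}

We take $c$ small enough for each of the finitely many estimates below. Put
\[
K=P^T,\qquad \rho=1/n+\beta,\qquad r=\lceil3L\rceil,\qquad q=e^{-\eps_0}/(2r),\qquad \ell=\ln(20/\delta).
\]
By \eqref{eq:hyp},
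\begin{equation}\label{eq:small}
n\ge1/c,\qquad \ell\le L,\qquad r\le4L,\qquad \rho/q\le8c/L^3 .
\end{equation}

\noindent\textbf{Basic Building Block.}
Let $\mu(v)=\sum_wK(w,v)$ be the expected number of reports that end at $v$. No client contributes much of this load. The proof is in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:load}
If $\beta\le1/4$, then for all $w,v\in V$,
\[
\frac{\pi(v)}{\pmax}\le\mu(v)\le\frac{\pi(v)}{\pmin},\qquad K(w,v)\le2\rho\,\mu(v),\qquad \sum_{v'}\frac{K(w,v')^2}{\mu(v')}\le\frac4n+10\beta^2 .
\]
\end{lemma}

\noindent\textbf{Clones.}
Fix two datasets that differ at client $u$, and index them by $\pm$. Assume for now that $\delta_0=0$. Let $\nu_\pm$ be the two laws of $y_u$, and let $\nu=(\nu_++\nu_-)/2$. Then
\begin{equation}\label{eq:clone}
d\nu_\pm=(1\pm\psi)\,d\nu\ \text{ with } |\psi|\le\theta \text{ and } \int\psi\,d\nu=0,
\qquad \mathrm{Law}(y_w)\ge e^{-\eps_0}\nu\ \text{ for } w\ne u.
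\end{equation}
We use nothing else about $\cR$.

Following the clone decomposition of \cite{FMT}, we generate the other reports in two stages. Let $q_1=e^{-\eps_0}/2$ and $q_2=\dots=q_r=q$, so that $\sum_jq_j\le e^{-\eps_0}$. Each $w\ne u$ independently joins group $\cC_j$ with probability $q_j$, and otherwise joins no group. Members of $\cC=\cC_1\cup\dots\cup\cC_r$ draw their reports from $\nu$. The other clients draw from the appropriate residual distributions. Let $\cC_0=\{u\}$.

Put $m_j(v)=\sum_{w\in\cC_j}K(w,v)$. Call the groups \emph{balanced} if $m_j(v)\ge q_j\mu(v)/4$ for all $j\in[r]$ and $v\in V$. By Lemma~\ref{lem:load}, balanced groups satisfy
\begin{equation}\label{eq:bal}
\frac{K(w,v)}{m_j(v)}\le\frac{8\rho}{q_j},\qquad \pmin\le\frac{\pi(v)}{m_j(v)}\le\frac{4\pmax}{q},\qquad \frac1{m_j(v)}\le\frac{4\Delta}{q}.
\end{equation}
Condition on balanced groups. The reports and endpoints of clients outside $\cC\cup\{u\}$ are independent of the rest, and have the same law under both datasets. Adding them is post-processing, so we discard them.

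\medskip\noindent\textbf{The Relabeled Table.}
Let $\xi_w$ be the endpoint of $y_w$. Set $w_0=u$, and for $j=1,\dots,r$ choose $w_j\in\cC_j$ with probability
\[
K(w_j,\xi_{w_{j-1}})\big/m_j(\xi_{w_{j-1}}).
\]
Define a table $(Z_w,Y_w)_{w\in\cC}$ by $(Z_{w_j},Y_{w_j})=(\xi_{w_{j-1}},y_{w_{j-1}})$ for $j\in[r]$, and $(Z_w,Y_w)=(\xi_w,y_w)$ for all other $w$. Define the matrices
\[
M_j(w,w')=K(w,Z_{w'})/m_j(Z_{w'}),\qquad w\in\cC_{j-1},\ w'\in\cC_j .
\]
Let $\mathbb Q$ be the law of a table whose entries $Z_w\sim K(w,\cdot)$ and $Y_w\sim\nu$ are all independent.

\begin{lemma}\label{lem:density}
The output is a post-processing of $(Z,Y,w_r)$. Under dataset $\pm$, the density of $(Z,Y,w_r)$ with respect to $\mathbb Q$ times counting measure on $\cC_r$ is
\[
D_\pm(Z,Y,w')=\sum_{w\in\cC_1}\big(1\pm\psi(Y_w)\big)\,M_1(u,w)\,(M_2\cdots M_r)(w,w').
\]
\end{lemma}

\begin{proof}
The table lists all pairs $(\xi_w,y_w)$ with $w\in\cC\cup\{u\}$, except that of $w_r$. The probability of choosing a given chain $w_1,\dots,w_r$ does not involve this last pair. So, given the chain and the table, the pair has law $K(w_r,\cdot)\otimes\nu$ under both datasets, and it can be resampled. This proves the first claim.

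The probability of a given chain together with given positions $Z$ is
\[
\prod_{j=1}^r\left[K(w_{j-1},Z_{w_j})\,\frac{K(w_j,Z_{w_j})}{m_j(Z_{w_j})}\right]\prod_{w\in\cC\setminus\{w_1,\dots,w_r\}}K(w,Z_w)
=\prod_{j=1}^rM_j(w_{j-1},w_j)\prod_{w\in\cC}K(w,Z_w).
\]
Given these, the $Y_w$ are independent, $Y_{w_1}$ has law $\nu_\pm$, and the others have law $\nu$. Now sum over $w_1,\dots,w_{r-1}$.
\end{proof}

\subsection{The Chain Forgets Its Beginning}\label{sec:forget}

Call $Z$ \emph{good} if it satisfies the following three conditions.
\begin{enumerate}
\item[(G1)] Every row sum of every $M_j$ lies in $[1-\frac1{2r},1+\frac1{2r}]$.
\item[(G2)] $|\{w\in\cC_j:Z_w=v\}|\le\Lambda m_j(v)$ for all $j\in[r]$ and $v\in V$, where $\Lambda=18L\Delta/q$.
\item[(G3)] $\sum_{w\in\cC_1}M_1(u,w)^2\le\tau^2$, where $\tau^2=16e^{\eps_0}(4/n+10\beta^2)+(16e^{\eps_0}\rho)^2(\ell+1)$.
\end{enumerate}

\begin{lemma}\label{lem:good}
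The groups are balanced with probability at least $1-\delta/10$. Given any balanced groups, the relabeled positions $Z$ are good with probability at least $1-\delta/5$.
\end{lemma}

The proof, in Appendix~\ref{app:main}, uses the fact that $Z$ differs from the independent endpoints $\xi$ in at most one entry per group.

For good $Z$, define functions $z_j$ on $\cC_j$ by $z_r=1$ and $z_{j-1}=M_jz_j$. By (G1), all their values lie in $[1/2,2]$. The matrices
\[
B_j(w,w')=M_j(w,w')\,z_j(w')/z_{j-1}(w)
\]
are stochastic. With $B=B_2\cdots B_r$, we have $(M_2\cdots M_r)(w,w')=z_1(w)B(w,w')$.

\begin{lemma}\label{lem:rankone}
For good $Z$, there is a probability vector $\bar B$ on $\cC_r$ such that $\sum_{w'}|B(w,w')-\bar B(w')|\le\delta/100$ for every $w\in\cC_1$.
\end{lemma}

\begin{proof}
For $j\in[r]$, give $w\in\cC_j$ the weight $\omega_j(w)=z_j(w)\pi(Z_w)/m_j(Z_w)$. For $f:\cC_j\to\mathbb R$, put
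\[
[f]_j^2=\min_{a\in\mathbb R}\sum_{w\in\cC_j}\omega_j(w)(f(w)-a)^2 .
\]
We claim that $[B_jf]_{j-1}\le e^{-1}[f]_j$ for $2\le j\le r$. Since $B_j$ is stochastic, we may subtract a constant from $f$ and assume $\sum_w\omega_j(w)f(w)=0$. Define
\[
g(v)=\frac1{m_j(v)}\sum_{w\in\cC_j:\,Z_w=v}z_j(w)f(w),\qquad v\in V.
\]
Then $\pi(g)=0$, and $(B_jf)(w)=(Kg)(w)/z_{j-1}(w)$ for $w\in\cC_{j-1}\subseteq V$. Cauchy--Schwarz, (G2) and $z_j\le2$ give $\|g\|_\pi^2\le2\Lambda[f]_j^2$. By \eqref{eq:bal}, $z_{j-1}\ge1/2$ and Fact~\ref{fact:walk},
\[
[B_jf]_{j-1}^2\le\frac{8\pmax}{q}\sum_{w\in V}(Kg)(w)^2\le\frac{8\Delta}{q}\|Kg\|_\pi^2
\le\frac{16\Delta\Lambda}{q}(1-\alpha)^{2T}[f]_j^2=\frac{288L\beta^2}{q^2}[f]_j^2 .
\]
The claim follows from \eqref{eq:small}.

Apply the claim $r-1$ times to the indicator $f$ of $w'\in\cC_r$, for which $[f]_r^2\le4\pmax/q$. Let $\bar B$ be the $\omega_1$-weighted average of the rows of $B$, so that $a=\bar B(w')$ attains the minimum in $[Bf]_1$. Since $\omega_1\ge\pmin/2$,
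\[
|B(w,w')-\bar B(w')|\le e^{1-r}\sqrt{8\Delta/q}.
\]
By \eqref{eq:small} and $\rho\ge1/n$, we have $8/q\le n$. The sum over $w'$ is therefore at most $e\,n^{3/2}\Delta^{1/2}(\delta/(n\Delta))^3\le\delta/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_0=0$, and fix balanced groups. For good $Z$ and $w\in\cC_1$, put $a_w=M_1(u,w)z_1(w)$. Then $A=\sum_wa_w=z_0(u)$ lies in $[1/2,2]$, and $\sum_wa_w^2\le4\tau^2$. Define
\[
\Psi=\sum_{w\in\cC_1}a_w\psi(Y_w),\qquad \bar D_\pm(Z,Y,w')=(A\pm\Psi)\,\bar B(w').
\]
By Lemmas~\ref{lem:density} and~\ref{lem:rankone},
\begin{equation}\label{eq:close}
\sum_{w'}|D_\pm-\bar D_\pm|\le\frac{4\delta}{100},\qquad \bar D_\pm\ge0,\qquad\sum_{w'}\bar D_\pm\le4 .
\end{equation}

Let $t=\theta\tau\sqrt{8\ell}$ and $\eps=8t$. Since $e^{\eps_0}\ell/n\le1$,
\[
\tau\sqrt\ell=O\big(\sqrt{e^{\eps_0}\ell/n}+e^{\eps_0}\beta\ell\big).
\]
So $\eps$ satisfies \eqref{eq:main}, and $\eps\le1$ by \eqref{eq:hyp}. Under $\mathbb Q$, given $Z$, the $\psi(Y_w)$ are independent, centered and bounded by $\theta$. Hoeffding's inequality gives $\mathbb Q[|\Psi|>t\mid Z]\le2e^{-\ell}=\delta/10$. When $|\Psi|\le t$, we have $\bar D_+\le e^\eps\bar D_-$, because $(A+t)/(A-t)\le1+8t$.

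Let $F$ be any event determined by $(Z,Y,w_r)$. Lemma~\ref{lem:good} and \eqref{eq:close} give
\begin{align*}
\Pr\nolimits_+[F]&\le\frac\delta5+\frac{4\delta}{100}+\E_{\mathbb Q}\Big[\mathbf 1_{\rm good}\sum_{w'}\mathbf 1_F\bar D_+\Big]\\
&\le\frac\delta5+\frac{4\delta}{100}+\frac{4\delta}{10}+e^\eps\,\E_{\mathbb Q}\Big[\mathbf 1_{\rm good}\sum_{w'}\mathbf 1_F\bar D_-\Big]\\
&\le e^\eps\Pr\nolimits_-[F]+\frac{3\delta}5+(1+e)\frac{4\delta}{100}.
\end{align*}
The additive term is less than $0.8\delta$. The law of the groups is the same under both datasets, and unbalanced groups add at most $\delta/10$. This proves the theorem for $\delta_0=0$.

For general $\delta_0$, take $\nu_\pm$ from Fact~\ref{fact:kov} and let $\nu$ be their average. Then $\nu(F)\le e^{\eps_0}\Pr[y_w\in F]+2\delta_0$ for every measurable $F$ and every $w\ne u$. So the positive part of $e^{-\eps_0}\nu-\mathrm{Law}(y_w)$ has mass at most $2\delta_0$. Moving that much mass from the negative part gives a law that dominates $e^{-\eps_0}\nu$. Thus \eqref{eq:clone} holds after changing the joint law of the reports by at most $2n\delta_0$ in total variation. This adds $2(e^\eps+1)n\delta_0$ to $\delta$.

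Finally, the last assertion of the theorem is the case $\beta\le1/(L^2\sqrt{ne^{\eps_0}})$. There $e^{\eps_0}\beta L^4\le\sqrt{e^{\eps_0}L^4/n}$, so \eqref{eq:hyp} holds, and the first term of \eqref{eq:main} dominates.
\end{proof}

\noindent\textbf{Comparison with Previous Approach.}
The bound of Liew et al.\ \cite{Liew} is also stated for finite $T$. In the form quoted in \cite[Eq.~(1)]{WOW}, it is proportional to
\[
(e^{\eps_0}-1)e^{2\eps_0}\Big(\sum_v\pi(v)^2+(1-\alpha)^{2T}\Big)^{1/2},
\]
up to logarithmic factors. This has a worse dependence on $\eps_0$ than \eqref{eq:main}, and its limit in $T$ depends on $\pi$. It has no factor $\Delta$, but for that reason it cannot hold for all $T$. Appendix~\ref{app:main} gives a simple graph on which it yields $\eps=O(\ln n/\sqrt n)$ while the true loss is $\Omega(1)$.

\section{Traffic Analysis and Shuffling}\label{sec:traffic}

We now give the adversary the traffic view of Definition~\ref{def:view}. Each honest client may send any fixed positive number of reports. Let $N\ge\max\{|H|,2\}$ be the total number of honest reports, and let $h=\pi(H)$.

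\begin{theorem}[Privacy Amplification Under Traffic Analysis]\label{thm:traffic}
Let $\eta\in(0,1)$ and
\[
t_0=\big\lceil\alpha^{-1}\ln(N/\pmin)\big\rceil,\qquad b=\lceil2/\alpha\rceil,\qquad s=\big\lceil104\,h^{-2}\ln(6N^2/\eta)\big\rceil .
\]
Suppose that $T>t_0+2bs$. Then there are a number $\eta'\le\eta$ and randomized maps $f,f'$ such that, for every list $y$ of honest reports, the traffic view has law
\[
(1-\eta')\,\mathrm{Law}\big(f(\mathrm{shuffle}(y))\big)+\eta'\,\mathrm{Law}\big(f'(y)\big),
\]
where $\mathrm{shuffle}$ applies a uniformly random permutation. Consequently, if the uniformly shuffled honest reports are $(\eps,\delta)$-DP, then the traffic view is $(\eps,\delta+\eta)$-DP.
\end{theorem}

With one report per client, Fact~\ref{fact:fmt} gives the conclusion of \cite{WOW} for the $N$ honest clients against the stronger adversary. The additive term $\eps_0/n$ of \cite{WOW} disappears, and $\eta$ is added to $\delta$. Sharper shuffle bounds and multi-message protocols transfer in the same way. So do bounds for subsampling followed by shuffling, if the unsampled clients send dummy reports.

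The number of rounds is optimal in $\alpha$, $h$ and $\delta$ simultaneously.

\begin{proposition}\label{prop:lowertraffic}
For all $n\ge2$ and $\alpha\in(0,1]$ there is a regular weighted graph with spectral gap $\alpha$ that has the following property. Let $H$ be nonempty, and let each honest client send one binary randomized response. If the traffic view is $(\eps,\delta)$-DP, then
\[
\delta\ge e^{-2-16\alpha h^2T}\,\frac{e^{\eps_0}-e^\eps}{e^{\eps_0}+1}.
\]
In particular, $\eps_0=1$, $\eps\le1/2$ and $\delta\le1/n$ force $T=\Omega(\alpha^{-1}h^{-2}\ln(n/\delta))$ for large $n$.
\end{proposition}

The proof of Theorem~\ref{thm:traffic} has two steps. Section~\ref{sec:carriers} describes what the adversary does not know as a product of random permutations, driven by a Markov chain of meetings. Section~\ref{sec:compare} shows that these correlated meetings obey the same spectral bound as independent meetings among a random subset of the reports.

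\subsection{Random Walks as Carriers}\label{sec:carriers}

For $\bv\in V^N$, let $\Gamma_\bv\le\Sym_N$ be generated by the transpositions $(i\,j)$ with $v_i=v_j\in H$. We generate an execution as follows.

Sample $N$ independent walks $W$, the \emph{carriers}, from the starting points of the reports, and put report $i$ on carrier $i$. For $0\le j\le2s$, let $X_j\in V^N$ list the positions of the carriers at time $t_0+jb$. At that time, permute the reports among the carriers by a fresh uniform element $g_j$ of $\Gamma_{X_j}$. Report $i$ ends on carrier $\sigma(i)$, where $\sigma=g_{2s}\cdots g_0$.

An exchange never moves a report to another vertex. Given the past, the carriers take independent steps, and each holds one report. So the reports perform independent random walks, as the protocol requires. Moreover, exchanges occur only where Definition~\ref{def:view} cuts the trajectories. Hence \emph{the traffic view is a function of $W$ and of the final contents of the carriers}. It remains to show that $\sigma$ is nearly uniform given $W$.

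Fix a partition $\lambda$ of $N$. Let $\Pi(\bv)$ be the average of $U_\lambda$ over $\Gamma_\bv$. It is the orthogonal projection onto the vectors fixed by $\Gamma_\bv$, and
\begin{equation}\label{eq:fourier}
\E[U_\lambda(\sigma)\mid W]=\Pi(X_{2s})\cdots\Pi(X_0).
\end{equation}

\subsection{From Correlated to Independent Meetings}\label{sec:compare}

\noindent\textbf{Building Blocks.}
For $R\subseteq[N]$, let $\Sym_R$ be the group of permutations that fix every index outside $R$. Let $\Pi_R(\bv)$ be the average of $U_\lambda$ over $\Gamma_\bv\cap\Sym_R$. It depends only on $(v_i)_{i\in R}$. Let $X\sim\pi^{\otimes N}$ and, independently, let $R$ contain each index independently with probability $6/7$. Define
\[
\gamma_\lambda=\E\,\tr\Pi_R(X)/d_\lambda .
\]
This quantity concerns only independent balls thrown into bins. Appendix~\ref{app:traffic} proves the following bound.

\begin{lemma}\label{lem:gamma}
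$\gamma_\lambda\le\exp(-h^2k(\lambda)/104)$.
\end{lemma}

Consider functions $f:V^N\to E_\lambda$, with inner product $\langle f,g\rangle=\E\langle f(X),g(X)\rangle$. Pointwise multiplication by $\Pi(\bv)$ is an orthogonal projection on this space, which we also call $\Pi$. The transition operator $\cK=(P^b)^{\otimes N}$ of the chain $(X_j)$ acts on the argument of $f$, and is self-adjoint. The next lemma is the main step.

\begin{lemma}[Comparison]\label{lem:compare}
$\|\Pi\cK\Pi\|\le\gamma_\lambda$.
\end{lemma}

\begin{proof}
It suffices to show that $|\langle f,\cK f\rangle|\le\gamma_\lambda\|f\|^2$ whenever $f=\Pi f$.

Let $J_R$ be the orthogonal projection that averages the coordinates in $R$ with respect to $\pi$. Expand $f$ in products of orthonormal eigenfunctions of $P$, one factor per coordinate. On a product with $j$ nonconstant factors, $\cK$ has an eigenvalue of modulus at most $(1-\alpha)^{bj}\le7^{-j}$, while $\E_RJ_R$ has eigenvalue exactly $7^{-j}$. Therefore
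\begin{equation}\label{eq:noise}
|\langle f,\cK f\rangle|\le\E_R\|J_Rf\|^2 .
\end{equation}

Fix $R$ and let $A_R=\E_X\Pi_R(X)$. This matrix is positive semidefinite. It commutes with $U_\lambda(\Sym_R)$, because the coordinates of $X$ are exchangeable. So each eigenspace of $A_R$ is invariant under $\Sym_R$, and hence under every $\Pi_R(\bv)$. Let $f_a$ be the component of $f$ in the eigenspace with eigenvalue $a$. Since $\Gamma_\bv$ fixes $f(\bv)$, we have $\Pi_R(\bv)f_a(\bv)=f_a(\bv)$.

Fix the coordinates outside $R$, write $\E'$ for the average over those in $R$, and let $\phi=\E'f_a(X)$. The vector $\phi$ lies in the same eigenspace, and $\E'\Pi_R(X)=A_R$. By Cauchy--Schwarz,
\[
\|\phi\|^2=\E'\langle f_a(X),\Pi_R(X)\phi\rangle
\le\big(\E'\|f_a(X)\|^2\big)^{1/2}\langle\phi,A_R\phi\rangle^{1/2}
=\big(a\,\E'\|f_a(X)\|^2\big)^{1/2}\|\phi\| .
\]
Thus $\|\phi\|^2\le a\,\E'\|f_a(X)\|^2$. Averaging over the other coordinates and summing over $a$ gives $\|J_Rf\|^2\le\langle f,A_Rf\rangle$.

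Finally, $\E_RA_R$ is symmetric and commutes with all of $U_\lambda(\Sym_N)$. By irreducibility it is a scalar, and taking traces shows that the scalar is $\gamma_\lambda$. Substituting in \eqref{eq:noise} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:moment}
If $X_0\sim\pi^{\otimes N}$, then $\E\|\Pi(X_s)\cdots\Pi(X_0)\|_F^2\le d_\lambda\gamma_\lambda^s$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\iota=\sum_ie_i\otimes e_i$, where $(e_i)$ is an orthonormal basis of $E_\lambda$. Then $\|\iota\|^2=d_\lambda$, and $\|M\|_F^2=\langle\iota,(M^\top\otimes M^\top)\iota\rangle$ for every matrix $M$. On functions with values in $E_\lambda\otimes E_\lambda$, let $\Pi_2$ be multiplication by $\Pi(\bv)\otimes\Pi(\bv)$. Regard $\iota$ as a constant function. By the Markov property, the expectation in the lemma equals
\[
\langle\iota,\Pi_2(\cK\Pi_2)^s\iota\rangle=\langle\iota,(\Pi_2\cK\Pi_2)^s\iota\rangle .
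\]
Since $\Pi_2=\Pi_2(\Pi\otimes I)=(\Pi\otimes I)\Pi_2$, we have $\|\Pi_2\cK\Pi_2\|\le\|\Pi\cK\Pi\|\le\gamma_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traffic}]
Let $\zeta(W)=\max_g\big|N!\Pr[\sigma=g\mid W]-1\big|$. Since $\Pi(X_s)^2=\Pi(X_s)$, the product in \eqref{eq:fourier} equals $M'_\lambda M_\lambda$, where
\[
M_\lambda=\Pi(X_s)\cdots\Pi(X_0),\qquad M'_\lambda=\Pi(X_{2s})\cdots\Pi(X_s).
\]
Fact~\ref{fact:rep}(a) and Cauchy--Schwarz give
\[
\zeta(W)\le\sum_{k(\lambda)\ge1}d_\lambda\|M_\lambda\|_F\|M'_\lambda\|_F
\le\frac12\sum_{k(\lambda)\ge1}d_\lambda\big(\|M_\lambda\|_F^2+\|M'_\lambda\|_F^2\big).
\]
By Fact~\ref{fact:walk} and the choice of $t_0$, the density of $X_0$ with respect to $\pi^{\otimes N}$ is at most $(1+1/N)^N\le e$. We may therefore take the expectation for the stationary chain, at the cost of a factor $e$. Lemmas~\ref{lem:gamma} and~\ref{lem:moment} and Fact~\ref{fact:rep}(d) then give
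\[
\E\zeta(W)\le e\sum_{k(\lambda)\ge1}d_\lambda^2\gamma_\lambda^s
\le e\sum_{k\ge1}\frac{\big(N^2e^{-h^2s/104}\big)^k}{k!}\le e\,(e^{\eta/6}-1)\le\eta .
\]

Let $\zeta'=\min\{\zeta,1\}$ and $\eta'=\E\zeta'(W)$. Given $W$, the law of $\sigma$ is a mixture in which the uniform law has weight $1-\zeta'(W)$. Let $f$ sample $W$ from its law reweighted by $(1-\zeta'(W))/(1-\eta')$, place its input list on the carriers at time $T$, and compute the view. Let $f'$ compute the view from the remaining part of the joint law of $(W,\sigma)$. This gives the stated mixture.

Finally, let $y,y'$ be the random report lists on neighboring datasets. For every event $F$,
\begin{align*}
\Pr[\mathrm{view}(y)\in F]&\le(1-\eta')\big(e^\eps\Pr[f(\mathrm{shuffle}(y'))\in F]+\delta\big)+\eta'\\
&\le e^\eps\Pr[\mathrm{view}(y')\in F]+\delta+\eta .\qedhere
\end{align*}
\end{proof}

\section{Related Works}\label{sec:related}

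\noindent\textbf{Shuffle Model.}
Amplification by a trusted shuffler was developed in \cite{CSUZZ,EFMRTT,BBGN,FMT} and refined later, for example in \cite{FMT23,TL}. We do not improve those bounds; Theorem~\ref{thm:traffic} carries them over to the network. Our decomposition \eqref{eq:clone} follows the clones of \cite{FMT} and the privacy blanket of \cite{BBGN}. Other weakenings of the shuffler include differentially oblivious shuffling by onion routing \cite{GKLX}, alternating shuffling \cite{BBG} and imperfect shuffling \cite{GKMNZ}.

\medskip\noindent\textbf{Network Shuffling.}
The closest works are \cite{Liew,WOW}, which both exclude traffic analysis and collusion. The first $t_0$ rounds in Section~\ref{sec:traffic} use the pointwise comparison with stationarity from \cite{WOW}. Cyffers and Bellet \cite{CB} study a walking token against an adversary with a local view. The relabeling in Section~\ref{sec:relabel} resembles the moves of an unmatched vertex in the matching chain of Jerrum and Sinclair \cite{JS}. The passage from $M_j$ to $B_j$ is a Doob transform.

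\medskip\noindent\textbf{Traffic Analysis.}
Rackoff and Simon \cite{RS} proved that polylogarithmically many rounds of random routing on a complete network resist an observer of all links; see also \cite{CK}. Ando, Lysyanskaya and Upfal \cite{ALU} handle a constant fraction of monitored relays on a complete network. Their number of rounds and their load per relay are both of order $\log^2$ of the security parameter. Ando, Lynn, Lysyanskaya and Upfal \cite{ALLU} study anonymous communication on expander networks, against passive and also active adversaries. We claim no priority for the possibility of anonymity on expanders, and make no quantitative comparison with that work. Theorem~\ref{thm:traffic} covers passive adversaries only. Its content is the optimal worst-case order of rounds, on arbitrary graphs, at an average load of one report per client.

\medskip\noindent\textbf{Mixing with a Public Schedule.}
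The Fourier method is due to Diaconis and Shahshahani \cite{DS}. Mironov \cite{Mironov}, sharpening a result of Anari, determines the mixing time of hidden swaps on a public sequence of \emph{independent} uniform pairs. The second-moment approach, and the splitting into two halves to obtain a pointwise bound, both appear there. Our meetings are correlated in time, and Lemma~\ref{lem:compare} handles this. Its first step dominates a reversible chain by one that either holds or resamples, an idea used for Hoeffding bounds by Le\'on and Perron \cite{LeP}.

\appendix

\section{Concentration Inequalities}

\begin{fact}[Chernoff and Hoeffding Bounds]\label{fact:conc}
Let $S$ be a sum of independent random variables with values in $[0,a]$, and let $m=\E S$. For $x\in(0,1]$ and $t>0$:
\begin{enumerate}
\item[(a)] $\Pr[S\le m/2]\le e^{-m/(8a)}$;
\item[(b)] $\Pr[|S-m|\ge xm]\le2e^{-x^2m/(3a)}$;
\item[(c)] $\Pr[S\ge2m+at]\le e^{-t}$, since $\E e^{S/a}\le e^{(e-1)m/a}$.
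\end{enumerate}
If $S$ is a sum of independent centered variables bounded in modulus by $a_1,a_2,\dots$, then $\Pr[|S|>t]\le2\exp(-t^2/(2\sum_ia_i^2))$.
\end{fact}

\begin{fact}[\cite{DuR}]\label{fact:na}
Throw balls independently into bins, and let $O_i$ be the number of balls in bin $i$. Then $\E\prod_if_i(O_i)\le\prod_i\E f_i(O_i)$ for all nonnegative nonincreasing functions $f_i$.
\end{fact}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
By reversibility, $\mu(v)/\pi(v)=\sum_wK(v,w)/\pi(w)$. This gives the first claim, and in particular $\mu(v)\ge1/\Delta$.

Let $f=1/(n\pi)$. Then $\mu(v)=n\pi(v)(Kf)(v)$, $\pi(f)=1$, and $\|f-1\|_\pi^2\le1/(n\pmin)\le\Delta$. If $(Kf)(v)\ge1/2$, then $\pi(v)\le2\mu(v)/n$. Otherwise
$\pi(v)/4\le\|Kf-1\|_\pi^2\le(1-\alpha)^{2T}\Delta\le\beta^2\mu(v)$. In both cases,
\begin{equation}\label{eq:pimu}
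\pi(v)\le(2/n+4\beta^2)\,\mu(v).
\end{equation}
Fact~\ref{fact:walk} and the first claim give $K(w,v)\le\pi(v)+\beta\mu(v)$. By \eqref{eq:pimu} and $4\beta^2\le\beta$, this is at most $2\rho\mu(v)$. Finally,
\[
\sum_v\frac{K(w,v)^2}{\mu(v)}\le2\sum_v\frac{\pi(v)^2}{\mu(v)}+2\pmax\sum_v\frac{(K(w,v)-\pi(v))^2}{\pi(v)}\le\frac4n+8\beta^2+2\beta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Over the choice of the groups, $m_j(v)$ is a sum of independent terms in $[0,2\rho\mu(v)]$. Its mean is $q_j(\mu(v)-K(u,v))\ge q_j\mu(v)/2$. By Fact~\ref{fact:conc}(a) and \eqref{eq:small}, it falls below $q_j\mu(v)/4$ with probability at most $e^{-q/(32\rho)}\le e^{-3L}$. There are $nr$ pairs $(j,v)$, and $nre^{-3L}\le4Le^{-2L}\delta\le\delta/30$. This proves the first claim.

Now fix balanced groups. Each quantity in (G1)--(G3) is a sum over one group, of terms that each depend on one position. We first evaluate it at the independent endpoints $\xi$. Replacing $\xi$ by $Z$ then changes at most one term.

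For (G1), the sum $\sum_{w'\in\cC_j}K(w,\xi_{w'})/m_j(\xi_{w'})$ has mean $\sum_vK(w,v)=1$. Its terms are at most $8\rho/q\le1/(4r)$. By Fact~\ref{fact:conc}(b) and \eqref{eq:small}, it deviates from $1$ by more than $1/(4r)$ with probability at most $2\exp(-q/(384r^2\rho))\le2e^{-3L}$.

For (G2), the number of $w\in\cC_j$ with $\xi_w=v$ has mean $m_j(v)$. By Fact~\ref{fact:conc}(c), it exceeds $2m_j(v)+3L$ with probability at most $e^{-3L}$. By \eqref{eq:bal}, $2m_j(v)+3L+1\le\Lambda m_j(v)$.

For (G3), the sum has mean $\sum_vK(u,v)^2/m_1(v)\le8e^{\eps_0}(4/n+10\beta^2)$. Its terms are at most $(16e^{\eps_0}\rho)^2$. Apply Fact~\ref{fact:conc}(c) with $t=\ell$.

The total failure probability is at most $3nre^{-3L}+e^{-\ell}\le\delta/10+\delta/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We begin with an inequality that holds on every graph. Let all clients other than $u$ hold $0$, and let $p_u$ be the probability that $y_u$ ends at $u$ and no other report does. If $x_u=0$, the event $S_u=\{1\}$ has probability at most $\mu(u)/(e^{\eps_0}+1)$. Changing $x_u$ to $1$ raises this probability by exactly $\theta p_u$. So $(\eps,\delta)$-DP implies
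\begin{equation}\label{eq:attack}
\theta p_u\le(e^\eps-1)\frac{\mu(u)}{e^{\eps_0}+1}+\delta .
\end{equation}

Let $\pi(u)=1/(1+(n-1)\Delta)$, and let $\pi(v)=\Delta\pi(u)$ for $v\ne u$. Define $P(v,w)=(1-\alpha)\mathbf 1_{v=w}+\alpha\pi(w)$. This is the walk for the symmetric weights $\pi(v)P(v,w)$, and its spectral gap is $\alpha$. Here
\[
p_u\ge(1-\alpha)^T(1-1/n)^{n-1}\ge(1-\alpha)^T/e,\qquad \mu(u)\le(1-\alpha)^T+n\pi(u)\le3/\Delta .
\]
Since $1/e-1/6>1/5$, inequality \eqref{eq:attack} gives the first claim.

For the second claim, the upper bound is Theorem~\ref{thm:main}. For the lower bound, take the largest $T$ with $\beta\ge\ln n/\sqrt n$. For large $n$ the first claim applies and gives $\eps=\Omega(\ln n/\sqrt n)$, which exceeds \eqref{eq:shuffle}. Fewer rounds are no more private, because further steps of the walks are a post-processing of the output.
\end{proof}

\noindent\textbf{The example for the comparison in Section~\ref{sec:main}.}
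Take a clique on $n-2$ vertices. Attach a vertex $u'$ to one of them, and attach a leaf $u$ to $u'$. Then $\sum_v\pi(v)^2=O(1/n)$. Up to an error of norm $O(n^{-1/2})$, the normalized adjacency matrix is the direct sum of that of the clique and a $2\times2$ block with eigenvalues $\pm2^{-1/2}$. Hence $1-\alpha=2^{-1/2}+O(n^{-1/2})$.

Let $T=2\lceil\frac12\log_2n\rceil$, so that $(1-\alpha)^T=\Theta(n^{-1/2})$. Fact~\ref{fact:walk} gives $K(u,u)+K(u',u)=O(n^{-1/2})$. For $w$ in the clique, reversibility gives $K(w,u)\le K(u,w)/(n-3)$. So $\mu(u)=O(n^{-1/2})$, whereas $p_u\ge2^{-T/2}(1-\mu(u))=\Omega(n^{-1/2})$. For $\eps_0=1$ and $\delta=\Theta(1/n)$, inequality \eqref{eq:attack} forces $\eps=\Omega(1)$. The expression in \cite[Eq.~(1)]{WOW} is $O(\ln n/\sqrt n)$ for these parameters.

\section{Proofs for Section~\ref{sec:traffic}}\label{app:traffic}

For $0\le m\le N/2$, let $\varphi_\lambda(m)$ be the dimension of the subspace of $E_\lambda$ fixed by $m$ disjoint transpositions, divided by $d_\lambda$. By conjugacy, it does not depend on the choice of the transpositions.

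\begin{lemma}\label{lem:fixed}
If $\lambda$ is a partition of $N$ of level $k$, then $\varphi_\lambda(m)\le\exp(-mk/(7N))$.
\end{lemma}

\begin{proof}
Delete a random box of $\lambda$, obtaining $\lambda'$ with probability $d_{\lambda'}/d_\lambda$. We first show that the box lies outside the first row with probability at most $2k/N$. If $\lambda_1=\lambda_2$, then $2k\ge N$ and there is nothing to prove. Otherwise, deleting the last box of the first row lowers each other hook length in that row by one, and changes no other hook length. The last $\lambda_1-\lambda_2$ boxes of the row have hook lengths $\lambda_1-\lambda_2,\dots,1$. By Fact~\ref{fact:rep}(b), this deletion has probability at least
\[
\frac1N\prod_{i=2}^{\lambda_1-\lambda_2}\frac i{i-1}=\frac{\lambda_1-\lambda_2}N\ge1-\frac{2k}N .
\]

We now use induction on $m$, for all $N$ at once. The case $m=0$ is trivial. By Fact~\ref{fact:rep}(c), the trace of a transposition divided by $d_\lambda$ is at most $\sum_i\binom{\lambda_i}2/\binom N2\le(\lambda_1-1)/(N-1)$. Hence
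\begin{equation}\label{eq:one}
\varphi_\lambda(1)\le1-\frac k{2(N-1)},
\end{equation}
which settles $m=1$.

Let $m\ge2$. Take one transposition to be $(N-1\ N)$, and the others in $\Sym_{N-2}$. The subspace fixed by $(N-1\ N)$ is a representation of $\Sym_{N-2}$. For a partition $\kappa$ of $N-2$, let $p_\kappa$ be the dimension of the $\kappa$-isotypic part of this subspace, divided by $d_\lambda$. Then
\[
\sum_\kappa p_\kappa=\varphi_\lambda(1),\qquad \varphi_\lambda(m)=\sum_\kappa p_\kappa\,\varphi_\kappa(m-1).
\]
By Fact~\ref{fact:rep}(b), $p_\kappa$ is at most the probability that two successive random deletions lead to $\kappa$. The number of deleted boxes outside the first row is $j_\kappa=k-k(\kappa)\in\{0,1,2\}$. The first paragraph therefore gives $\sum_\kappa p_\kappa j_\kappa\le4k/(N-1)$.

Put $a=(m-1)/(7N)\le1/14$. By convexity, $e^{aj}\le1+j(e^{1/7}-1)/2\le1+j/12$ for $j\in\{0,1,2\}$. The induction hypothesis gives $\varphi_\kappa(m-1)\le e^{-ak(\kappa)}$. Together with \eqref{eq:one},
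\[
\varphi_\lambda(m)\le e^{-ak}\sum_\kappa p_\kappa\Big(1+\frac{j_\kappa}{12}\Big)
\le e^{-ak}\Big(1-\frac k{2(N-1)}+\frac k{3(N-1)}\Big)\le e^{-ak-k/(7N)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $p=6/7$. Each index independently belongs to $R$ and sits at $v\in H$ with probability $p\pi(v)$. Using extra randomness, split this outcome into $\lceil Np\pi(v)\rceil$ equally likely \emph{cells}. There are at most $|H|+Np\le(1+p)N$ cells. Their probabilities $a_i$ are at most $1/N$ and sum to $ph$.

Let $m$ be the number of cells that receive at least two indices. Cell $i$ does so with probability at least
\[
\binom N2a_i^2(1-1/N)^{N-2}\ge\frac{N^2a_i^2}{2e}.
\]
By Cauchy--Schwarz, $\E m\ge Np^2h^2/(2e(1+p))$. Fact~\ref{fact:na} now gives
\[
\E e^{-m/7}\le\exp\big(-(1-e^{-1/7})\,\E m\big)\le\exp(-Nh^2/104),
\]
because $(1-e^{-1/7})\cdot\frac{36}{91}\cdot\frac1{2e}>0.00968>\frac1{104}$.

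The group $\Gamma_X\cap\Sym_R$ contains $m$ disjoint transpositions, so $\tr\Pi_R(X)\le d_\lambda\varphi_\lambda(m)$. Let $k=k(\lambda)\le N$. By Lemma~\ref{lem:fixed} and Jensen's inequality,
\[
\gamma_\lambda\le\E e^{-mk/(7N)}\le\big(\E e^{-m/7}\big)^{k/N}\le e^{-h^2k/104}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowertraffic}]
We may assume $\eps<\eps_0$. Take $P(v,w)=(1-\alpha)\mathbf 1_{v=w}+\alpha/n$. In each round, a report \emph{jumps} to a uniform vertex with probability $\alpha$, and otherwise stays. Fix $u\in H$. Let $F$ be the event that $y_u$ never shares an honest vertex with another honest report before time $T$. This event is independent of the reports' contents and is determined by the view. When it occurs, the adversary can follow $y_u$ and read it. Applying the definition of DP to $F\cap\{y_u=1\}$ gives
$\delta\ge\Pr[F]\,(e^{\eps_0}-e^\eps)/(e^{\eps_0}+1)$.
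It remains to show that $\Pr[F]\ge e^{-2-16\alpha h^2T}$.

\emph{Case $h\ge1/2$.} Suppose that $y_u$ is alone at its vertex. It stays and remains alone with probability at least $(1-\alpha)^2$. A vertex that now holds $j$ other honest reports holds none of the others after the next step with probability at least $\alpha^j(1-1/n)^{n-1}\ge\alpha^j/e$. The average of $j$ over the vertices is at most $1$. By convexity, $y_u$ jumps and lands alone with probability at least $\alpha^2/e$.

The sum $(1-\alpha)^2+\alpha^2/e$ is at least $e^{-4\alpha}$. Indeed, for $\alpha\le1/2$ the first term suffices, and the sum is always at least $1/(1+e)>e^{-2}$. Hence $\Pr[F]\ge e^{-4\alpha T}\ge e^{-16\alpha h^2T}$.

\emph{Case $h<1/2$.} We use $1-x\ge e^{-2x}$ on $[0,1/2]$. Condition on the jump times of all reports. Let $H_t\subseteq H\setminus\{u\}$ be the set of clients whose reports have not jumped in rounds $1,\dots,t$. Let $F_1$ be the event that each jump of $y_u$, at time $t$ say, avoids $H_t$. It has conditional probability at least $e^{-2A_1/n}$, where $A_1$ is the sum of $|H_t|$ over those jumps. Given also $F_1$, each jump of $y_u$ lands in $H$ with probability at most $h$.

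Now condition in addition on a trajectory of $y_u$ in $F_1$. Then $F$ holds if each jump of every other honest report avoids the honest vertices that $y_u$ occupies from then until that report's next jump. This has probability at least $e^{-2A_2/n}$, where $A_2$ is the total number of vertices to be avoided, summed over these jumps. A report $y_w$ contributes to $A_2$ at most the number of jumps of $y_u$ into $H$, plus the number of jumps of $y_w$ at times when $y_u$ is in $H$.

Let $\E^*$ denote expectation when the jump times have their original law and the trajectory of $y_u$ is then drawn conditionally on $F_1$. We have
\[
\E^*A_1\le hn\sum_{t\ge1}\alpha(1-\alpha)^t\le hn,\qquad
\E^*A_2\le hn\Big(\alpha hT+\sum_{t=1}^T\alpha\big((1-\alpha)^t+h\big)\Big)\le hn(1+2\alpha hT).
\]
By Jensen's inequality, $\Pr[F]\ge\E^*e^{-2(A_1+A_2)/n}\ge e^{-4h-4\alpha h^2T}\ge e^{-2-4\alpha h^2T}$.
\end{proof}

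\end{document}
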